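# A Short Proof of Sufficient Conditions for Monotonicity of Box-Constrained Interval Quadratic Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the two monotonicity theorems of Ishizaki, Koike, Ramdani and Imura. They concern a feasible, strictly convex quadratic program with box constraints, in which each interval-valued parameter raises the bounds and the linear coefficient of one variable. The minimizer is shown to be monotone in every parameter in two situations. In the first, there is no equality constraint, and either the Hessian or its inverse has nonpositive off-diagonal entries. In the second, the Hessian is diagonal, and the equality constraints fix positively weighted sums over disjoint blocks of variables. These hypotheses are weaker than the original ones. The proof compares two minimizers directly and rests on a single inequality. It uses no active sets, no derivatives of the minimizer, and no theory of M-matrices.**

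## I. Introduction

Optimization models in engineering are often built from predicted data for which only lower and upper estimates are available. One then needs the range of each decision variable as the data run over their intervals. For a quadratic program, this is a problem of *interval quadratic programming*. It becomes easy when each entry of the minimizer is monotone in each parameter, because the extreme values are then attained at known vertices of the parameter box.

This paper revisits the two sufficient conditions for such monotonicity given by Ishizaki, Koike, Ramdani and Imura [1, Theorems 1 and 2] for box-constrained problems; see [2] for further work on their application to power dispatch. The proof in [1] attaches a solution candidate to each admissible set of active constraints and differentiates it. The signs of the derivative are then found from an identity for partitioned inverses and from properties of M-matrices. Equality constraints require a further reduction. In total, the argument uses one proposition and six lemmas.

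We instead compare the minimizers at two parameter values. The optimality conditions restrict the signs of the resulting increments, and one inequality turns these restrictions into monotonicity. Both theorems follow at full strength, and the only optimization result used is the Karush-Kuhn-Tucker condition.

The sign conditions themselves are well known in comparative statics. A Hessian with nonpositive off-diagonal entries falls under the lattice theory of Topkis [3], and M-matrices govern the monotonicity of parametric linear complementarity problems [4], [5]. For inverse Hessians, the closest works are those of Chen and Li [6], [7] and of Galichon, Hsieh and Sylvestre [8]. The former obtain nonincreasing solutions under box constraints from $\mathrm{M}^\natural$-convexity and S-convexity. The latter treat changes in prices and upper bounds for convex costs with a submodular conjugate, including quadratic costs whose inverse Hessian has nonpositive off-diagonal entries [8, Theorem 2.4 and Section 2.2.4]. These theories reach far beyond quadratic programs, but they go through exchange properties and conjugate duality, neither of which is needed here. Our main device, testing an equation against a negative part, is borrowed from the classical proof of the weak maximum principle; see, e.g., [9]. The contribution is the observation that this one test settles all the cases in [1].

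Section II states the problem, and Section III contains the proof. Section IV recovers the power supply scheduling result of [1], and Section V concludes.

*Notation.* We write $I_n$ for the unit matrix, $e_j$ for the $j$th unit vector, and $\mathbf 1_n$ for the all-ones vector. Vector inequalities are entrywise. For $v\in\mathbb R^n$, let $v_+:=\max\{v,0\}$ and $v_-:=\max\{-v,0\}$ entrywise, so that $v=v_+-v_-$. As in [1], we use the following matrix classes:

- $\mathbf Z_n$: the $n\times n$ matrices with nonpositive off-diagonal entries.
- $\mathbf M_n$: the matrices in $\mathbf Z_n$ with an entrywise nonnegative inverse.
- $\mathbf R_n$: the entrywise nonnegative $n\times n$ matrices for which every principal submatrix, including the matrix itself, has an inverse with nonnegative diagonal and nonpositive off-diagonal entries.

Only $\mathbf Z_n$ is used in our proofs.

## II. Problem Formulation

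Let $\nu\le n$, and let $d$ range over a box $[\underline d,\overline d]\subseteq\mathbb R^\nu$. We study

$$
x^*(d)=\arg\min_{x\in\mathbb R^n}\ \frac12x^{\mathsf T}Qx-p(d)^{\mathsf T}x
\quad\text{s.t.}\quad
\begin{cases}b^-(d)\le x\le b^+(d)\\ A_{\rm eq}x=b_{\rm eq}\end{cases}
\tag{1}
$$

where $Q$ is symmetric and positive definite. As in [1], the data $Q$, $A_{\rm eq}$ and $b_{\rm eq}$ do not depend on $d$, and the equality constraint may be absent. The problem is taken to be feasible for every $d\in[\underline d,\overline d]$, so that $x^*(d)$ exists and is unique.

In [1], the parameter enters through

$$
\frac{\partial b^+}{\partial d}=\frac{\partial b^-}{\partial d}=\delta_1[e_1,\dots,e_\nu],\qquad
\frac{\partial p}{\partial d}=\delta_2[e_1,\dots,e_\nu]
\tag{2}
$$

with constants $\delta_1,\delta_2\ge0$. We need only the following consequence of (2), which is assumed throughout.

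*Assumption 1:* For $i\le\nu$, the entries $b_i^-$, $b_i^+$ and $p_i$ are nondecreasing functions of $d_i$ alone. For $i>\nu$, they are constant.

Since $x^*$ can have kinks, we express monotonicity by increments.

*Definition 1:* Problem (1) is *monotone* if there are constants $\sigma_{i,j}\in\{-1,1\}$ such that

$$
\sigma_{i,j}\left\{x_i^*(d+te_j)-x_i^*(d)\right\}\ge0
\tag{3}
$$

for all $i\le n$, $j\le\nu$ and $t>0$ with $d,\,d+te_j\in[\underline d,\overline d]$.

Dividing (3) by $t$ and letting $t\to0$ gives $\sigma_{i,j}\,\partial x_i^*/\partial d_j\ge0$ wherever the derivative exists, whether one-sided or two-sided. This is the property required in [1, Definition 1]. It also follows from (3) that $x_i^*$ is largest at the vertex with $d_j=\overline d_j$ for $\sigma_{i,j}=1$ and $d_j=\underline d_j$ for $\sigma_{i,j}=-1$, and smallest at the opposite vertex.

The sign pattern that occurs most often below is

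$$
\sigma_{j,j}=1,\qquad \sigma_{i,j}=-1\quad(i\ne j).
\tag{4}
$$

## III. Monotonicity of Interval Quadratic Programming

### A. Comparison of Two Minimizers

The constraints in (1) are linear, so the Karush-Kuhn-Tucker condition holds at $x=x^*(d)$ without any constraint qualification [10]. That is, there exist $\mu$ and $\lambda^+,\lambda^-\ge0$ such that

$$
y:=Qx+A_{\rm eq}^{\mathsf T}\mu=p(d)-\lambda^++\lambda^-,
$$

where $\lambda_i^+=0$ if $x_i<b_i^+(d)$, and $\lambda_i^-=0$ if $x_i>b_i^-(d)$. Hence

$$
x_i<b_i^+(d)\ \Rightarrow\ y_i\ge p_i(d),\qquad
x_i>b_i^-(d)\ \Rightarrow\ y_i\le p_i(d).
\tag{5}
$$

Fix $d$ and $d'=d+te_j$ in the parameter box, with $t>0$. Let $x',\mu',y'$ be the corresponding vectors at $d'$, and set $u:=x'-x$ and $s:=y'-y$. Then

$$
s=Qu+A_{\rm eq}^{\mathsf T}(\mu'-\mu),\qquad A_{\rm eq}u=0.
\tag{6}
$$

Our task is to find the signs of the entries of $u$. The first lemma is all that we take from the optimization problem.

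*Lemma 1:* The increments $u$ and $s$ have the following properties:

- **(N)** There is no $i$ such that $u_i<0$ and $s_i<0$.
- **(P)** There is no $i\ne j$ such that $u_i>0$ and $s_i>0$.

*Proof:* Suppose that $u_i<0$. By Assumption 1,

$$
x_i'<x_i\le b_i^+(d)\le b_i^+(d'),\qquad
x_i>x_i'\ge b_i^-(d')\ge b_i^-(d).
$$

Thus (5) gives $y_i'\ge p_i(d')\ge p_i(d)\ge y_i$, that is, $s_i\ge0$. This proves (N). For $i\ne j$, the entries $b_i^\pm$ and $p_i$ are the same at $d$ and $d'$. The argument therefore also applies with $d$ and $d'$ exchanged, which proves (P). ∎

The second lemma is pure linear algebra. It uses the fact that, for a symmetric positive semidefinite $K$, the inequality $v^{\mathsf T}Kv\le0$ forces $Kv=0$.

*Lemma 2:* Let $K\in\mathbf Z_n$ be symmetric and positive semidefinite, and let $u,s\in\mathbb R^n$ satisfy $u=Ks$.

(a) If (N) holds, then $Ks_-=0$.

(b) If (N) and (P) hold, then $u_j\ge0$, and $u_i\le0$ for all $i\ne j$.

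*Proof:* (a) The nonnegative vectors $s_-$ and $s_+$ have disjoint supports, so $s_-^{\mathsf T}Ks_+\le0$. By (N), we have $s_-^{\mathsf T}u\ge0$. Therefore

$$
s_-^{\mathsf T}Ks_-=s_-^{\mathsf T}Ks_+-s_-^{\mathsf T}u\le0,
\tag{7}
$$

and $Ks_-=0$.

(b) By (a), we have $u=Ks_+$. Let $i\ne j$. If $s_i>0$, then $u_i\le0$ by (P). If $s_i\le0$, then $u_i=\sum_{k\ne i}K_{i,k}(s_+)_k\le0$. Finally, suppose that $u_j<0$. Then $u\le0$, so $s_+^{\mathsf T}Ks_+=s_+^{\mathsf T}u\le0$. This gives $u=Ks_+=0$, a contradiction. ∎

It remains only to read off $K$ from (6).

### B. Problems without Equality Constraint

*Theorem 1:* Consider (1) under Assumption 1, with no equality constraint.

(i) If $Q^{-1}\in\mathbf Z_n$, then the problem is monotone with the signs (4).

(ii) If $Q\in\mathbf Z_n$, then the problem is monotone with $\sigma_{i,j}=1$ for all $i$ and $j$.

*Proof:* Here (6) reads $s=Qu$, and (N) and (P) hold by Lemma 1. For (i), apply Lemma 2(b) to $u=Q^{-1}s$. For (ii), note that (N) is symmetric in $u$ and $s$. Lemma 2(a) applied to $s=Qu$ thus gives $Qu_-=0$, so $u\ge0$. ∎

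This contains [1, Theorem 1], which asserts monotonicity under (2) and

$$
\begin{cases}
(Q\in\mathbf R_n)\vee(Q\in\mathbf M_n), & \delta_1=0\\
Q^{-1}\in\mathbf M_n, & \delta_2=0\\
(Q\in\mathbf R_n)\wedge(Q^{-1}\in\mathbf M_n), & \delta_1,\delta_2\ne0.
\end{cases}
\tag{8}
$$

Indeed, by the definitions of the classes, each of $Q\in\mathbf R_n$ and $Q^{-1}\in\mathbf M_n$ implies $Q^{-1}\in\mathbf Z_n$, while $Q\in\mathbf M_n$ implies $Q\in\mathbf Z_n$. In particular, the case distinction on $\delta_1$ and $\delta_2$ is unnecessary.

### C. Problems with Equality Constraint

Lemma 2 allows $K$ to be singular, so it also applies when $K$ is a projection.

*Theorem 2:* Consider (1) under Assumption 1. Suppose that $Q$ is diagonal and that $A_{\rm eq}$ has the block-diagonal form

$$
A_{\rm eq}=\operatorname{diag}(w_1^{\mathsf T},\dots,w_r^{\mathsf T}),\qquad
w_k\in\mathbb R_{>0}^{n_k},\qquad \sum_{k=1}^r n_k=n.
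\tag{9}
$$

Then the problem is monotone with the signs (4).

*Proof:* The positive diagonal scaling $x\mapsto Q^{1/2}x$ preserves Assumption 1, the form (9) and the conclusion. We may therefore take $Q=I_n$. The orthogonal projection onto $\ker(A_{\rm eq})$ is

$$
K=\operatorname{diag}\left(I_{n_k}-\frac{w_kw_k^{\mathsf T}}{w_k^{\mathsf T}w_k}\right)_{k=1,\dots,r},
$$

which is symmetric, positive semidefinite and in $\mathbf Z_n$. Since $Ku=u$ and $KA_{\rm eq}^{\mathsf T}=0$, multiplying the first equation of (6) by $K$ gives $u=Ks$. Lemmas 1 and 2(b) complete the proof. ∎

The case of $Q=I_n$ and (2) is [1, Theorem 2].

The same reasoning applies to any positive definite $Q$ and any $A_{\rm eq}$ with nonzero kernel. Let the columns of $V$ be a basis of $\ker(A_{\rm eq})$, and put $Q_V:=V(V^{\mathsf T}QV)^{-1}V^{\mathsf T}$ as in [1]. By (6), we have $u=Vz$ for some $z$, and $V^{\mathsf T}s=V^{\mathsf T}QVz$, so $u=Q_Vs$. Hence $Q_V\in\mathbf Z_n$ is sufficient for monotonicity with the signs (4).

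## IV. Application to Power Supply Scheduling

In the scheduling model of [1, Section IV], the vector $d\in\mathbb R^n$ is the predicted demand, $x$ is the generated power, and $\Delta y=x-d$ is the battery charging power. The cost is

$$
\alpha_1x^{\mathsf T}x+\alpha_2\mathbf 1_n^{\mathsf T}x+\alpha_3\Delta y^{\mathsf T}\Delta y+\alpha_4\mathbf 1_n^{\mathsf T}\Delta y
$$

with $\alpha_1,\alpha_3\ge0$ and $\alpha_1+\alpha_3>0$. The constraints are $\Delta y_{\min}\mathbf 1_n\le\Delta y\le\Delta y_{\max}\mathbf 1_n$ and $\mathbf 1_n^{\mathsf T}x=c$, where $c$ does not depend on $d$. After division of the cost by $2(\alpha_1+\alpha_3)$, this is (1) and (2) with

$$
Q=I_n,\qquad A_{\rm eq}=\mathbf 1_n^{\mathsf T},\qquad \delta_1=1,\qquad \delta_2=\frac{\alpha_3}{\alpha_1+\alpha_3}\le1.
$$

We recover [1, Corollary 2] as follows.

*Corollary 1:* Suppose that this scheduling problem is feasible for all $d\in[\underline d,\overline d]$. Then $x^*$ is monotone with the signs (4), and every entry of $\Delta y^*=x^*-d$ is nonincreasing in every $d_j$.

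*Proof:* The first claim is Theorem 2. The increment of $\Delta y^*$ is $u-te_j$, so it remains to show that $u_j\le t$. Suppose that $u_j>t$. Then

$$
x_j'>x_j+t\ge b_j^-(d'),\qquad x_j<x_j'-t\le b_j^+(d),
$$

and (5) gives $s_j\le p_j(d')-p_j(d)=\delta_2t\le t$. By Lemma 2(a), we have $u=Ks_+$ with $K=I_n-\mathbf 1_n\mathbf 1_n^{\mathsf T}/n$. Hence $u_j\le(s_+)_j\le t$, a contradiction. ∎

## V. Conclusion

We have derived both monotonicity theorems of [1] from a comparison of two minimizers and the inequality (7). Because the comparison is made over a finite parameter step, there is no need to list active sets or to pass from one to another. The proof also allows nonlinear dependence on the parameters as in Assumption 1, moving bounds when $Q\in\mathbf M_n$ and there is no equality constraint, and any positive diagonal Hessian under the constraint (9). Inequality constraints other than bounds, and equality constraints that depend on the parameter, are not covered.
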